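# Small Groups and the Resolution Limit of Clustering with Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close together clusters can lie before statistical error control for their number becomes impossible. We use the model of Vogt and Schmid (2017), with $n$ subjects, $p$ features, arbitrary subject intercepts, a bounded number of groups, and i.i.d. errors whose moments limit the polynomial growth of $n$ in $p$. A group may have as few as $s$ members, where $s\ge1$ is fixed, and differences between signals are spread over the features. For a regular error density, the critical squared distance between signals is $\{8p\log n/(J+2(s-1)I^2)\}^{1/2}$. Here $I$ is the Fisher information and $J$ is a second-order information corrected for the intercepts. Below this value, an estimator which controls overestimation at level $\alpha$ misses a group with worst-case probability at least $1-\alpha-o(1)$. Above it, one estimator recovers all groups without knowing the error law or $s$. For every $s$, some Student law has a larger threshold than the Gaussian law with the same variance.

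**Key words:** Cluster analysis; number of clusters; minimax lower bound; sharp threshold; higher-order Fisher information.

**AMS 2010 subject classifications:** 62H30; 62C20; 62G10.

## 1 Introduction

When thousands of genes or temperature curves are sorted into a few groups, the smallest group may be the one of most interest. It is also the one most easily missed. Vogt and Schmid (2017), henceforth VS, introduced the CluStErr estimator of the number of groups $K_0$. For a chosen $\alpha\in(0,1)$, it satisfies

$$\mathbb P(\widehat K_0>K_0)\le\alpha+o(1),\qquad \mathbb P(\widehat K_0<K_0)=o(1).\tag{1.1}$$

Their errors need only obey moment conditions, and their maximum statistic is sensitive to small groups. Their theory, however, requires every group to have many more than $p$ members and the squared distances between signals to be of order $p$. We ask how far these two requirements can be relaxed together, by any method.

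Earlier optimality results are mainly of two types. The *first type* concerns large groups. Ndaoud (2022) and Chen and Yang (2021) found sharp thresholds for exact recovery in symmetric or balanced Gaussian mixtures. Chen and Yang (2026) allow unequal sizes, but their exact recovery guarantee needs groups of size at least of order $n/\log n$. Dreveton et al. (2024) describe clustering errors in non-Gaussian mixtures through the Chernoff information. Gassiat and Naulet (2026) give rates for both probabilities in (1.1) in Gaussian mixtures with closely spaced means.

The *second type* concerns the detection of a few anomalous rows in Gaussian noise; see Ingster and Lepski (2003), Butucea and Ingster (2013) and Knight and Chhor (2026). The threshold $2\sigma^2\sqrt{p\log n}$ for one Gaussian row belongs to this line of work, and we do not claim it as new. These results do not cover unknown non-Gaussian errors or the recovery of a whole partition.

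The main contribution of this paper is the exact limit of (1.1) when groups may have any size from a fixed $s$ upwards. We keep the moment and growth conditions of VS, and a flatness property of the signals which their conditions imply. For regular error densities, the critical squared distance is

$$c_s(F)\sqrt{p\log n},\qquad c_s(F)=\Big(\frac{8}{J(F)+2(s-1)I(F)^2}\Big)^{1/2},\tag{1.2}$$

where $F$ is the error law. Three further findings accompany this formula.

1. Ignorance of $F$ costs nothing in the constant. One estimator recovers the partition above (1.2) for every law satisfying the moment condition, regular or not.
2. Gaussian errors are not least favourable at a given variance, for any $s$. This contrasts with spiked Wigner matrices, where the threshold depends on $I$ alone and Gaussian noise is hardest (Perry et al., 2018).
3. Among regular laws, CluStErr detects a group of size $s$ at the optimal distance only if $s=1$ and the errors are Gaussian.

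Several ingredients are borrowed. The functional $\int (f'')^2/f$ is studied by Lions and Toscani (1995) and Bobkov (2024). Projected second-order scores underlie Neyman's $C(\alpha)$ test for heterogeneity (Gu, 2016). Variational definitions of information go back to Huber (1964), and entrywise score transformations are used by Perry et al. (2018). Truncating a likelihood ratio on all subsets of a planted set follows Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014).

Section 2 introduces the model and Section 3 the estimator. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their scope. All proofs are in the Supplement.

## 2 Model

The subjects $1,\dots,n$ are partitioned into groups $G_1,\dots,G_{K_0}$. We observe

$$Y_i=\mu_i+\alpha_i\mathbf 1+\varepsilon_i\in\mathbb R^p,\qquad \mu_i=m_k\quad\text{for } i\in G_k.\tag{2.1}$$

The entries of each $m_k$ sum to zero and the intercepts $\alpha_i$ are arbitrary. The errors $\varepsilon_{ij}$ are i.i.d. copies of a centred variable $\varepsilon$ with law $F$ and variance $\sigma^2>0$. We write $\kappa^2=\operatorname{Var}(\varepsilon^2/\sigma^2)$.

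**Details on the parameter class.** Fix $\overline K\ge2$ and $B\ge2$. Let $\Theta_s(c)$ consist of all configurations with $K_0\le\overline K$ and $\#G_k\ge s$ for all $k$, in which every difference $v=m_k-m_{k'}$ with $k\ne k'$ satisfies

$$\|v\|^2\ge c\sqrt{p\log n},\tag{2.2}$$

$$\max_j v_j^2\le B\|v\|^2/p.\tag{2.3}$$

VS assume $\|v\|^2\ge\delta_0p$ and signal entries bounded by some $C$. This implies the flatness condition (2.3) with $B=4C^2/\delta_0$. For suitable $\overline K$ and $B$, their configurations thus eventually lie in every $\Theta_s(c)$. An estimator has *error control* on a class if (1.1) holds uniformly over it.

**Details on the information numbers.** Put

$$V_1(h)=\operatorname{Var}h(\varepsilon),\qquad V_2(g)=\operatorname{Var}\{g(\varepsilon)-\varepsilon\,\mathbb Eg'(\varepsilon)\}.$$

With suprema over the smooth compactly supported functions $C_c^\infty$, define

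$$I=\sup_h\{2\mathbb Eh'(\varepsilon)-V_1(h)\},\qquad J=\sup_g\{2\mathbb Eg''(\varepsilon)-V_2(g)\}.\tag{2.4}$$

Set $\mathcal I_s=J+2(s-1)I^2$, with $\mathcal I_1=J$, so that $c_s(F)=\sqrt{8/\mathcal I_s}$. If $\mathcal I_s=\infty$, then $c_s(F)=0$.

We call $F$ *regular* if it has a positive $C^2$ density $f$ and there is a function $\Phi\in L^2(F)$ with

$$|f^{(a)}(x+u)|\le\Phi(x)f(x)\qquad\text{for all } x,\ |u|\le1,\ a=0,1,2.$$

Gaussian, logistic and Student laws are regular. For regular $F$, Lemma S.1 gives

$$I=\int\frac{(f')^2}{f},\qquad J=\min_{\beta\in\mathbb R}\int\frac{(f''-\beta f')^2}{f}.\tag{2.5}$$

The minimum over $\beta$ is the price of the unknown intercepts.

## 3 Estimation Method

### 3.1 The general method

We use the notation

$$\ell=\log n,\qquad N=\lceil\ell\rceil,\qquad b=\lceil\log\ell\rceil,\qquad t_n=\sqrt{p\ell},\qquad \lambda=\sqrt p\,\ell^{1/4}.$$

Let $\widehat Y_i$ be $Y_i$ minus the mean of its entries. A set in a subscript denotes an average over that set, as in $\widehat Y_A=(\#A)^{-1}\sum_{i\in A}\widehat Y_i$.

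**Step 1: cores.** Call a set *homogeneous* if

$$\langle\widehat Y_{A_1}-\widehat Y_{A_2},\widehat Y_{A_3}-\widehat Y_{A_4}\rangle\le\lambda$$

for all disjoint subsets $A_1,\dots,A_4$ of size $N$. Repeatedly remove a largest homogeneous set from the remaining subjects, as long as it has at least $N^3$ members. The removed sets are the *cores* $H_1,\dots,H_{\widehat L}$.

From each $H_k$, draw at random three disjoint sets $Q_k,Q_k',Q_k''$ of $N$ *references*. Put $\widehat\omega=\frac12\|\widehat Y_q-\widehat Y_{q'}\|^2$, where $q,q'$ are the first two references drawn from $H_1$.

**Step 2: screening.** Let $\widehat\rho_k(i)=\langle\widehat Y_i-\widehat Y_{Q_k},\widehat Y_i-\widehat Y_{Q_k'}\rangle$. For $a=1,2$, let $\mathscr C_k(a)$ consist of the non-reference subjects $i$ with

$$\widehat\rho_k(i)\le\min_{k'}\widehat\rho_{k'}(i)+a\lambda\qquad\text{and}\qquad\widehat\rho_k(i)\le\widehat\omega+a\sqrt p\,\ell.$$

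**Step 3: removal of small groups.** Delete from $\mathscr C_k(1)$ every subject which belongs to a subset of $\mathscr C_k(2)$ that is *flagged* in the sense of Section 3.2. The subjects left, together with the references of $H_k$, form $\widehat G_k$.

**Step 4: the remainder.** Link two subjects outside $\bigcup_k\widehat G_k$ if $\|\widehat Y_i-\widehat Y_{i'}\|^2\le2\widehat\omega+\lambda$. The connected components are the remaining clusters.

If there is no core, or if the sets $\widehat G_k$ overlap, return one cluster. The estimator $\widehat K_0$ is the number of clusters returned.

### 3.2 Construction of the statistics

Fix a core, drop its index, and put $X_i=\widehat Y_i-\widehat Y_Q$. For functions $g,h$ and non-reference subjects $i<i'$, define

$$U_i=\sum_{j=1}^p\Big\{g(X_{ij})-\frac1N\sum_{q\in Q'}g(X_{qj})\Big\},$$

$$W_{ii'}=\sum_{j=1}^p\Big\{h(X_{ij})-\frac1N\sum_{q\in Q'}h(X_{qj})\Big\}\Big\{h(X_{i'j})-\frac1N\sum_{q\in Q''}h(X_{qj})\Big\}.$$

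Fix once and for all a sequence $\phi_1,\phi_2,\dots$ which is dense in $C_c^\infty$ for the norm $\|\phi\|_{C^2}=\max_{a\le2}\|\phi^{(a)}\|_\infty$. Let

$$\mathcal D=\{\phi_r:r\le b,\ \|\phi_r\|_{C^2}\le b\}.$$

Let $\widehat V_1(h)$ and $\widehat V_2(g)$ be $1/b$ plus the values of $V_1(h)$ and $V_2(g)$ under the empirical law of $X_{q1},\dots,X_{qp}$, where $q$ is the first member of $Q'$.

A set $A$ of size $a\in\{1,\dots,b\}$ is *flagged* if there are $g,h\in\mathcal D$ such that

$$\frac1{\widehat V_2(g)}+\frac{a-1}{2\widehat V_1(h)^2}\ge2+\frac1b\tag{3.1}$$

and

$$U_i\ge t_n\ \text{ for all } i\in A,\qquad W_{ii'}\ge t_n\ \text{ for all } i<i' \text{ in } A.\tag{3.2}$$

The heuristic is as follows. For members of the core's group, $U_i$ and $W_{ii'}$ are nearly uncorrelated, with variances $pV_2(g)$ and $pV_1(h)^2$. Condition (3.1) then makes the probability of (3.2) smaller than $n^{-a}$. For a group shifted by $v$, the means are about $\frac12\|v\|^2\mathbb Eg''$ and $\|v\|^2(\mathbb Eh')^2$. Optimizing over $g$ and $h$ leads to (1.2).

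## 4 Asymptotics

### 4.1 Assumptions

**(A1)** The law $F$ is fixed, and $\mathbb E|\varepsilon|^\theta<\infty$ for a given $\theta>8$.

**(A2)** $p\to\infty$ and $p^{1+\delta}\le n\le p^{\theta/4-1-\delta}$ for some $\delta>0$.

These are the conditions which VS place on the errors and on the total sample size. The quantities $s$, $c$, $\overline K$, $B$ and $\alpha$ are fixed throughout.

### 4.2 Main results

The first result applies to all estimators, including randomized ones and those which know $F$, $s$ and $c$. Let $\mathbb P_0$ denote the model with one group, zero signal and zero intercepts.

**Theorem 4.1.** *Assume (A1)–(A2), let $F$ be regular and let $c<c_s(F)$. If an estimator $\widetilde K$ satisfies $\limsup\mathbb P_0(\widetilde K>1)\le\alpha$, then*

$$\liminf\ \sup_{\Theta_s(c)}\mathbb P(\widetilde K<K_0)\ge1-\alpha.$$

*In particular, no estimator has error control on $\Theta_s(c)$.*

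The value $1-\alpha$ is what one gets by ignoring the data and reporting $\overline K$ groups with probability $\alpha$ and one group otherwise. Above the threshold, the entire partition can be found.

**Theorem 4.2.** *Assume (A1)–(A2) and let $c>c_s(F)$. The estimator of Section 3 satisfies*

$$\sup_{\Theta_s(c)}\mathbb P\Big(\{\widehat G_k:k\le\widehat K_0\}\ne\{G_k:k\le K_0\}\Big)\to0.$$

No regularity of $F$ is needed here, and the estimator uses none of $F,\theta,s,c,\overline K,B$.

We next consider all laws allowed by (A1). Let $c_s^*$ be the supremum of $c_s(F)$ over those with variance one. For the standard Gaussian law, $c_s(F)=2/\sqrt s$.

**Theorem 4.3.** *Assume (A2). If $c>c_s^*\sigma^2$, the conclusion of Theorem 4.2 holds for each law with variance $\sigma^2$ that satisfies (A1). If $c<c_s^*\sigma^2$, there is such a law under which no estimator has error control on $\Theta_s(c)$. Moreover, for every $s\ge1$,*

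$$\frac2{\sqrt s}<c_s^*\le\frac{2}{\sqrt{s-7/8}}.$$

Finally, we locate CluStErr relative to this limit. It reports one group if and only if $\max_i\widehat\Delta_i\le q(\alpha)$, where

$$\widehat\Delta_i=\frac1{\widehat\kappa\sqrt p}\Big(\frac{\|\widehat Y_i-\widehat Y_{\{1,\dots,n\}}\|^2}{\widehat\sigma^2}-p\Big).$$

Here $q(\alpha)$ is the $(1-\alpha)$-quantile of the maximum of $n$ independent $(\chi^2_p-p)/\sqrt{2p}$ variables.

**Theorem 4.4.** *Assume (A1)–(A2) and $\kappa>0$. As in VS, let $\widehat\sigma^2=\sigma^2+O_p(p^{-1/2-\gamma})$ and $\widehat\kappa=\kappa+O_p(p^{-\gamma})$ for some $\gamma>0$. Consider two groups of sizes $n-s$ and $s$ with $\|m_1-m_2\|^2/t_n\to c\in(0,\infty)$. The probability that CluStErr reports one group tends to $1-\alpha$ if $c<\sqrt2\kappa\sigma^2$, and to $0$ if $c>\sqrt2\kappa\sigma^2$.*

*Furthermore, $\sqrt2\kappa\sigma^2\ge c_s(F)$. For regular $F$, equality holds if and only if $s=1$ and $F$ is Gaussian.*

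The threshold of CluStErr does not improve with $s$ and grows without bound with the kurtosis. The optimal constant is at most $2\sigma^2/\sqrt{s-7/8}$, whatever the kurtosis.

## 5 Examples

Table 1 gives the constants for four laws with variance one. The Student row requires $\theta<20$.

| Error law | $I$ | $J$ | $c_1(F)$ | $c_2(F)$ | CluStErr: $\sqrt2\kappa$ |
|---|---|---|---|---|---|
| Gaussian | 1 | 2 | 2 | 1.414 | 2 |
| Student, 20 d.f. | 1.014 | 1.874 | 2.066 | 1.426 | 2.179 |
| Logistic | $\pi^2/9$ | $\pi^4/45$ | 1.922 | 1.323 | 2.530 |
| Laplace | 2 | $\infty$ | 0 | 0 | 3.162 |

*Table 1: Critical squared distances in units of $\sqrt{p\log n}$.*

The Student values follow from (S.8) below. For the standard logistic law, $f'/f=1-2F$ and $f''/f=1-6F+6F^2$. For the density $e^{-|x|}/2$, we have $\mathbb Eg''=\mathbb Eg-g(0)$, so narrow even bumps $g$ show that $J=\infty$. With Laplace errors, every $c>0$ therefore suffices in Theorem 4.2.

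## 6 Extensions

**Signals which are not flat.** Without (2.3), we do not know the sharp constant. We can show that the exponent $\theta/4-1$ of VS then marks the point where the rate $\sqrt{p\log n}$ fails for every method.

**Proposition 6.1.** *Let $s=1$ and omit (2.3) from the parameter class.*

*(i) Under (A1)–(A2), with $F$ known and $c$ sufficiently large, the partition can be recovered with probability tending to one uniformly over the class.*

*(ii) Let $p\to\infty$ and $n\ge p^{\theta/4-1+\delta}$ for some $\delta>0$. There are a Student law satisfying (A1) and $\gamma>0$ for which error control is impossible when (2.2) is replaced by $\|v\|^2\ge p^{1/2+\gamma}$.*

The signals used in (ii) are unbounded, so this does not conflict with the setting of VS.

**Open points.** If the smallest group size diverges, Theorem 4.2 shows that every $c>0$ suffices, but we do not identify the threshold. We have no closed form for $c_s^*$. The convergence in Theorem 4.2 holds for each fixed $F$ and is not claimed to be uniform in $F$. Finally, our estimator involves exhaustive searches. It shows that the lower bound is exact and is not proposed for practical use.

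# Supplement

Constants $C$ may change from line to line and depend only on the fixed quantities. All bounds are uniform over the parameter class, and "w.h.p." means with probability tending to one. We write $\overline\varepsilon_i=p^{-1}\sum_j\varepsilon_{ij}$ and $\xi_i=\varepsilon_i-\overline\varepsilon_i\mathbf 1$, so that $\widehat Y_i=\mu_i+\xi_i$.

## Auxiliary results

**Lemma S.1.** *Assume (A1).*

*(i) If $F$ is regular, then (2.5) holds.*

*(ii) $I\ge\sigma^{-2}$, $J\ge4/(\kappa^2\sigma^4)$ and $J\ge1/(4\sigma^4)$.*

*(iii) Adding to $\varepsilon$ an independent centred variable with finite fourth moment increases neither $I$ nor $J$.*

**Proof.** (i) Put $\psi_a=f^{(a)}/f\in L^2(F)$ for $a=1,2$. Let $\psi=\psi_2-\beta\psi_1$ be orthogonal to $\psi_1$. Integration by parts gives $\mathbb Eg'=-\mathbb Eg\psi_1$ and $\mathbb Eg''=\mathbb Eg\psi_2$ for $g\in C_c^\infty$. By a cutoff argument, these identities also hold for $g=1,x,x^2$.

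Both objectives in (2.4) thus extend continuously to $L^2(F)$, in which $C_c^\infty$ is dense. The first is maximized at $h=-\psi_1$. For the second, put $Tg=g-\mathbb Eg+x\,\mathbb Eg\psi_1$. Then $\mathbb E[Tg\,\psi_1]=0$ and $\mathbb E[Tg\,\psi_2]=\mathbb Eg\psi_2$. The objective equals $2\mathbb E[Tg\,\psi]-\mathbb E(Tg)^2\le\mathbb E\psi^2$, with equality at $g=\psi$.

(ii) By cutoffs and dominated convergence, (2.4) is unchanged if we allow all smooth functions which, together with two derivatives, are $O(1+x^2)$. Optimizing over multiples gives $I\ge(\mathbb Eh')^2/V_1(h)$ and $J\ge(\mathbb Eg'')^2/V_2(g)$. The choices $h=x$ and $g=x^2$ yield the first two bounds.

For the third, assume $\sigma=1$. Take $u^2=1/2$ and choose $x_0$ such that $\varrho=\mathbb Ee^{\mathrm iu(\varepsilon-x_0)}$ is real. With $\varepsilon'$ an independent copy of $\varepsilon$,

$$\varrho^2=\mathbb E\cos\{u(\varepsilon-\varepsilon')\}\ge1-u^2=1/2.$$

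For $g=\cos\{u(x-x_0)\}$, we have $\mathbb Eg'=0$, $\mathbb Eg''=-\varrho/2$ and $V_2(g)\le1-\varrho^2$. Hence $J\ge1/4$.

(iii) Let $\zeta$ be the added variable and put $\bar g(x)=\mathbb Eg(x+\zeta)$. The expected derivatives of $g$ at $\varepsilon+\zeta$ equal those of $\bar g$ at $\varepsilon$. Conditioning on $\varepsilon$ shows that both variances for $(\bar g,\varepsilon)$ are at most those for $(g,\varepsilon+\zeta)$. ∎

**Truncation.** Let $\tau=p^{1/4-\delta/(2\theta)}$. Under (A1)–(A2),

$$\mathbb P\big(\max_{i,j}|\varepsilon_{ij}|>\tau\big)\le Cnp\tau^{-\theta}\to0.$$

Replacing each error by $\varepsilon_{ij}1(|\varepsilon_{ij}|\le\tau)$ minus its mean therefore leaves all $\widehat Y_i$ unchanged w.h.p. We make this replacement in Lemma S.2 and in the proofs of Theorem 4.2 and Proposition 6.1(i).

The new errors are centred, are bounded by $2\tau$, have bounded fourth moments, and converge in $L^2$ to the old ones. We denote their variance by $\sigma_n^2$. For fixed $g,h\in C_c^\infty$, the quantities $\mathbb Eh'$, $\mathbb Eg''$, $V_1(h)$ and $V_2(g)$ converge to their values under $F$. Also, $\tau^2\ell^r=o(\sqrt p)$ for every fixed $r$.

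We use Bernstein's inequality: a sum of independent centred variables, bounded by $M$ and with total variance at most $V$, exceeds $y$ with probability at most $\exp\{-y^2/(2V+2My/3)\}$. In particular, its absolute value is at most $C(\sqrt{Vx}+Mx)$ with probability at least $1-2e^{-x}$.

**Lemma S.2.** *Let $Q$ and $T$ be deterministic sets with $\#Q=N$ and $\#T\le C\ell^3$. The following hold w.h.p.*

*(a) For all $i$ and all signal differences $v$,*

$$|\overline\varepsilon_i|\le C\sqrt{\ell/p},\qquad\big|\|\xi_i\|^2-p\sigma_n^2\big|\le Ct_n,\qquad|\langle v,\xi_i\rangle|\le C\|v\|\sqrt\ell\le C(\|v\|^2/\ell+\ell^2).$$

*(b) $|\langle\xi_A,\xi_{A'}\rangle|\le C\sqrt p$ for all disjoint sets $A,A'$ of size $N$.*

*(c) $|\langle\xi_i,\xi_Q\rangle|\le C\sqrt p$ for all $i\notin Q$.*

*(d) $\big|\frac12\|\xi_i-\xi_{i'}\|^2-p\sigma_n^2\big|\le C\sqrt{pb}$ for all distinct $i,i'\in T$.*

**Proof.** The bound on $\overline\varepsilon_i$ is Bernstein's inequality with $x=3\ell$. Given this bound, replacing $\xi$ by $\varepsilon$ changes each quadratic expression by $O(\ell)$. It does not change $\langle v,\xi_i\rangle$. Now apply Bernstein's inequality over the columns, followed by a union bound.

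For (a), take $x=3\ell$ and use (2.3). For (b), take $V=Cp/N^2$, $M=4\tau^2$ and $x=3N\ell$; there are at most $n^{2N}$ pairs. For (c), take $V=Cp/N$ and $x=3\ell$. For (d), take $V=Cp$ and $x=7b$. ∎

## Proof of Theorem 4.1

Choose $c_1\in(c,c_s(F))$ and define $\eta\to0$ by $p\eta^2=c_1t_n$. Let $\beta,\psi_1,\psi$ be as in the proof of Lemma S.1.

Draw a set $S$ of size $s$ uniformly, and draw independent uniform signs $\zeta_1,\dots,\zeta_p$ with average $\overline\zeta$. Put

$$Y_{ij}=\varepsilon_{ij}+1(i\in S)\big(\eta\zeta_j+\beta\eta^2/2\big).$$

This is model (2.1) with $m_1=0$ and $m_2=\eta(\zeta-\overline\zeta\mathbf 1)$, the members of $S$ having intercept $\eta\overline\zeta+\beta\eta^2/2$. We have $\|m_2\|^2=c_1t_n(1-\overline\zeta^2)$, and (2.3) holds when $|\overline\zeta|\le1/3$. The configuration thus lies in $\Theta_s(c)$ w.h.p. It suffices to show that the resulting mixture and $\mathbb P_0$ have vanishing total variation distance.

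For a set $A$ of size $k\le s$, define

$$\Pi_j(u)=\prod_{i\in A}\frac{f(Y_{ij}-u)}{f(Y_{ij})},\qquad\Lambda_j=\frac{\Pi_j(\beta\eta^2/2+\eta)+\Pi_j(\beta\eta^2/2-\eta)}2,\qquad L_A=\prod_{j=1}^p\Lambda_j.$$

The likelihood ratio of the mixture is $L=\binom ns^{-1}\sum_SL_S$. For $A\subseteq S$, the $\mathbb P_0$-conditional expectation of $L_S$ given the rows in $A$ is $L_A$.

By Taylor's formula,

$$\frac{\Lambda_j-1}{\eta^2}\longrightarrow\frac12\sum_{i\in A}\psi(Y_{ij})+\sum_{i<i'\in A}\psi_1(Y_{ij})\psi_1(Y_{i'j})$$

pointwise. The left side is dominated by $C\prod_{i\in A}\Phi(Y_{ij})\in L^2(\mathbb P_0)$. The terms on the right are orthogonal, so the limit has second moment $kJ/4+\binom k2I^2=k\mathcal I_k/4$.

For $0<\gamma<1$, the function $\{(1+y)^{1+\gamma}-1-(1+\gamma)y\}/y^2$ is bounded on $[-1,\infty)$ and tends to $\gamma(1+\gamma)/2$ at zero. Since $\mathbb E_0\Lambda_j=1$, dominated convergence gives

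$$\mathbb E_0\Lambda_j^{1+\gamma}=1+\gamma(1+\gamma)\eta^4\{k\mathcal I_k/8+o(1)\}.$$

We have $p\eta^4=c_1^2\ell$ and $c_1^2\mathcal I_s/8<1$. Choose $\gamma$ and $\varrho$ with $(1+\gamma)c_1^2\mathcal I_s/8<\varrho<1$. As $\mathcal I_k\le\mathcal I_s$,

$$\mathbb E_0\big[L_A1(L_A>n^{\varrho k})\big]\le n^{-\gamma\varrho k}\big(\mathbb E_0\Lambda_1^{1+\gamma}\big)^p\to0.\tag{S.1}$$

Let $E_S$ be the event that $L_A\le n^{\varrho\#A}$ for all nonempty $A\subseteq S$. Put $\widetilde L=\binom ns^{-1}\sum_SL_S1_{E_S}$. By (S.1), $\mathbb E_0\widetilde L\to1$.

Suppose that $A=S\cap S'$ has size $k\ge1$. Given the rows in $A$, the variables $L_S$ and $L_{S'}$ are independent. Therefore

$$\mathbb E_0\big[L_SL_{S'}1_{E_S}1_{E_{S'}}\big]\le\mathbb E_0\big[L_A^21(L_A\le n^{\varrho k})\big]\le n^{\varrho k}.$$

For disjoint sets, the left side is at most one. Two independent uniform sets overlap in $k$ elements with probability at most $Cn^{-k}$, so

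$$\mathbb E_0\widetilde L^2\le1+C\sum_{k=1}^sn^{-(1-\varrho)k}=1+o(1).$$

Thus $\widetilde L\to1$ in $L^2(\mathbb P_0)$. Since $\widetilde L\le L$ and $\mathbb E_0L=1$, it follows that $\mathbb E_0|L-1|\to0$. ∎

## Proof of Theorem 4.2

Let $Z$ be the union of the groups with fewer than $2N^3$ members, so that $\#Z\le C\ell^3$. Call a group *eligible* if it has at least $N^3/2$ members.

We realize the random draws by giving each subject an independent uniform ticket. The references of a set are its $3N$ members with the smallest tickets, in ticket order. In this way, every eligible group has references of its own, and these are deterministic given the tickets. We apply Lemma S.2 conditionally on the tickets, with $Q$ ranging over these reference sets and with $T$ the union of $Z$ and these sets.

The proof rests on three lemmas, which are verified afterwards.

**Lemma S.3.** *W.h.p., $\widehat L\ge1$ and the groups can be labelled as follows. For $k\le\widehat L$, the group $G_k$ is eligible and has the same references as $H_k$. For $k>\widehat L$, we have $G_k\subseteq Z$.*

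**Lemma S.4.** *W.h.p., the following hold for each $k\le\widehat L$.*

*(i) All non-reference members of $G_k$ lie in $\mathscr C_k(1)$.*

*(ii) Every $i\in\mathscr C_k(2)$ satisfies $\|\mu_i-m_k\|^2\le3\sqrt p\,\ell$, and belongs to $G_k$ or to a group with index above $\widehat L$.*

*(iii) A group with index above $\widehat L$ which meets $\mathscr C_k(1)$ is contained in $\mathscr C_k(2)$.*

For an eligible group $G_k$, let $R_k$ consist of those $i\in G_k\cup Z$ which satisfy $\|\mu_i-m_k\|^2\le3\sqrt p\,\ell$ and are not references of $G_k$. Flagging of subsets of $R_k$ is defined with the references of $G_k$.

**Lemma S.5.** *W.h.p., the following hold for each eligible $G_k$.*

*(i) No subset of $R_k$ which meets $G_k$ is flagged.*

*(ii) Every subset of $R_k\setminus G_k$ which consists of $s$ members of one group is flagged.*

By Lemmas S.3 and S.4, $\mathscr C_k(2)\subseteq R_k$, and Lemma S.5(i) then shows that $G_k\subseteq\widehat G_k$. Any other member of $\mathscr C_k(1)$ has its entire group in $\mathscr C_k(2)$. That group has at least $s$ members, so the subject is deleted by Lemma S.5(ii). Hence $\widehat G_k=G_k$ for $k\le\widehat L$.

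The remaining subjects lie in $Z$. For any two of them, Lemma S.2(a) and (d) give

$$\|\widehat Y_i-\widehat Y_{i'}\|^2-2\widehat\omega=\{1+O(1/\ell)\}\|\mu_i-\mu_{i'}\|^2+O(\sqrt{pb}).$$

Since $\sqrt{pb}=o(\lambda)$ and $\lambda=o(t_n)$, Step 4 links exactly the pairs from the same group. ∎

**Proof of Lemma S.3.** Take disjoint sets of size $N$ with $A_1,A_3\subseteq G_k$ and $A_2,A_4\subseteq G_{k'}$, where $k=k'$ is allowed. By Lemma S.2(a) and (b), the statistic in Step 1 equals

$$\{1+O(1/\ell)\}\|m_k-m_{k'}\|^2+O(\sqrt p).$$

Every subset of a group is therefore homogeneous, and no homogeneous set contains $2N$ members of each of two groups. It follows that each core $H$ has a dominant group $G$ with $\#(H\setminus G)\le2N\overline K$.

When $H$ is chosen, the part of $G$ still available is homogeneous and hence no larger than $H$. So at most $2N\overline K$ members of $G$ remain after $H$ is removed, and $G$ cannot dominate a later core. There are thus at most $\overline K$ cores. Each earlier core contains at most $2N\overline K$ members of $G$. We conclude that $\#(H\triangle G)\le CN$ and that $G$ is eligible.

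A group which dominates no core loses at most $CN$ members to the cores, and has fewer than $N^3$ left at termination. It therefore lies in $Z$. The largest group does not lie in $Z$, so $\widehat L\ge1$.

The cores do not depend on the tickets. Given the data, the probability that one of the $3N$ smallest tickets in $H\cup G$ belongs to $H\triangle G$ is at most $3N\cdot CN/N^3\to0$. Otherwise $H$ and $G$ have the same references. ∎

**Proof of Lemma S.4.** Expanding the inner product and using Lemma S.2(a)–(c), we obtain for all non-reference $i$ and all $k\le\widehat L$ that

$$\widehat\rho_k(i)=\|\xi_i\|^2+\{1+O(1/\ell)\}\|\mu_i-m_k\|^2+O(\sqrt p).\tag{S.2}$$

Moreover, $\|\xi_i\|^2=\widehat\omega+O(t_n)$. This gives (i) and the distance bound in (ii). If $i\in G_{k'}$ with $k'\le\widehat L$ and $k'\ne k$, then $\widehat\rho_k(i)-\widehat\rho_{k'}(i)\ge ct_n/2>2\lambda$. This proves the rest of (ii).

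For (iii), let the group have signal $\mu$, so that $\|\mu-m_k\|^2\le3\sqrt p\,\ell$ by (ii). By (S.2), each of its members satisfies

$$\widehat\rho_k(i)-\min_{k'}\widehat\rho_{k'}(i)=\|\mu-m_k\|^2-\min_{k'\le\widehat L}\|\mu-m_{k'}\|^2+O(\sqrt p).$$

The left side thus varies by $o(\lambda)$ within the group, while $\widehat\rho_k(i)$ varies by $O(t_n)=o(\sqrt p\,\ell)$. If one member meets both conditions of Step 2 with $a=1$, all members meet them with $a=2$. ∎

**Proof of Lemma S.5.** Fix an eligible group $G=G_k$, write $R=R_k$, and condition on the tickets. Let $e_n$ denote any quantity bounded in absolute value by $Cb^C\ell^{-1/3}$. Note that $e_n=o(1/b)$.

*Expansion of the statistics.* For $i\in R\cup Q'\cup Q''$, put $w_i=\mu_i-m_k$. By (2.3), $\max_j|w_{ij}|\le C\ell^{1/2}p^{-1/4}$. Write

$$X_{ij}=X^0_{ij}-d_i,\qquad X^0_{ij}=w_{ij}+\varepsilon_{ij}-\varepsilon_{Qj},\qquad d_i=\overline\varepsilon_i-\overline\varepsilon_Q.$$

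The columns of $X^0$ are independent, and $|d_i|\le C\sqrt{\ell/p}$ by Lemma S.2. Define

$$u_{ij}=g(X^0_{ij})-\frac1N\sum_{q\in Q'}g(X^0_{qj})-(\varepsilon_{ij}-\varepsilon_{Q'j})\,\mathbb Eg'(\varepsilon).$$

Let $z_{ii'j}$ be the $j$-th summand of $W_{ii'}$ with $X^0$ in place of $X$. We claim that w.h.p., uniformly over $i,i'\in R$ and $g,h\in\mathcal D$,

$$U_i=\sum_ju_{ij}+e_nt_n,\qquad W_{ii'}=\sum_jz_{ii'j}+e_nt_n,\tag{S.3}$$

$$\widehat V_1(h)=V_1(h)+1/b+e_n,\qquad\widehat V_2(g)=V_2(g)+1/b+e_n.\tag{S.4}$$

By Markov's inequality, $p^{-1}\sum_j\varepsilon_{Qj}^2\le\ell^{-2/3}$ w.h.p. Hence, for all rows under consideration,

$$\frac1p\sum_j(X^0_{ij}-\varepsilon_{ij})^2\le C\ell^{-2/3}.\tag{S.5}$$

Put $\bar h=h-\mathbb Eh(\varepsilon)$. By Hoeffding's inequality, the sums $\sum_j\{g'(\varepsilon_{ij})-\mathbb Eg'\}$ and $\sum_jh'(\varepsilon_{ij})\bar h(\varepsilon_{i'j})$ are $O(b^2t_n)$ w.h.p., uniformly over $i\ne i'$ and $g,h\in\mathcal D$. Together with (S.5), this gives

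$$\sum_jg'(X^0_{ij})=p\,\mathbb Eg'+pe_n,\qquad\sum_jh'(X^0_{ij})\{h(X^0_{i'j})-h(X^0_{i''j})\}=pe_n$$

for distinct $i,i',i''$.

Now expand $U_i$ and $W_{ii'}$ to first order in the shifts $d$. The second-order remainders are $O(b^2\ell)$. Since $p|d_i|\le Ct_n$, the first-order terms of $W_{ii'}$ are $e_nt_n$. Those of $U_i$ equal $-p(d_i-d_{Q'})\mathbb Eg'+e_nt_n$, and $p(d_i-d_{Q'})=\sum_j(\varepsilon_{ij}-\varepsilon_{Q'j})$. This proves (S.3).

For (S.4), the bound (S.5) and the bound on $d_q$ let us replace $X_{qj}$ by $\varepsilon_{qj}$ at a cost $e_n$. By Chebyshev's inequality and a union bound over $\mathcal D$, all empirical moments which then occur are within $p^{-1/4}$ of their means w.h.p.

*Proof of (i).* Put $\overline V_1=V_1(h)+1/(2b)$ and $\overline V_2=V_2(g)+1/(2b)$. Fix $A\subseteq R$ of size $a\le b$, with $r\ge1$ members in $G$. Let $\mathcal P$ be the set of pairs in $A$ which meet $G$. Then

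$$\#\mathcal P=\binom r2+r(a-r)\ge\frac{r(a-1)}2.$$

On the event (S.4), condition (3.1) implies the deterministic inequality

$$\mathcal E:=\frac r{\overline V_2}+\frac{\#\mathcal P}{\overline V_1^{\,2}}\ge r\Big(2+\frac1b\Big).\tag{S.6}$$

It thus suffices to consider triples $(A,g,h)$ which satisfy (S.6). Define the independent variables

$$D_j=\frac1{\overline V_2}\sum_{i\in A\cap G}u_{ij}+\frac1{\overline V_1^{\,2}}\sum_{(i,i')\in\mathcal P}z_{ii'j},\qquad1\le j\le p.$$

They have mean exactly zero. Indeed, for $i\in G$, the variable $X^0_{ij}$ has the same conditional law as $X^0_{qj}$, $q\in Q'\cup Q''$, given the rows in $Q$. This gives $\mathbb Eu_{ij}=0$. The two factors of $z_{ii'j}$ are conditionally independent, and at least one of them is conditionally centred.

Up to errors of $L^2$-norm $O(b^2\ell^{-1/2})$, the variables $u_{ij}$ and $z_{ii'j}$ equal

$$g(\varepsilon_{ij})-\mathbb Eg-\varepsilon_{ij}\mathbb Eg'\qquad\text{and}\qquad\bar h(\varepsilon_{ij})\bar h(\varepsilon_{i'j}),$$

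respectively. These leading terms are mutually orthogonal, with variances $V_2(g)$ and $V_1(h)^2$. Hence $\operatorname{Var}D_j\le\mathcal E(1+e_n)$. Also, $|D_j|\le Cb^C\tau$ and $\mathcal E\le Cb^C$.

On the event (S.3), condition (3.2) forces $\sum_jD_j\ge\mathcal Et_n(1-e_n)$. By Bernstein's inequality and (S.6), this has probability at most

$$\exp\{-\tfrac12\mathcal E\ell(1-e_n)\}\le n^{-r}\exp\{-\ell/(3b)\}.$$

For given $r$, the number of triples is at most $n^r(1+\#Z)^bb^2\le n^re^{Cb^2}$. Summing over $r\le b$ proves (i), because $b^3=o(\ell)$.

*Proof of (ii).* Choose $c'<c$ and finite positive numbers $I'<I$ and $J'<J$ with

$$c'^2\{J'+2(s-1)I'^2\}>8.$$

By (2.4), there is a $g$ with $2\mathbb Eg''-V_2(g)>J'$, and hence with $\mathbb Eg''>0$ and $(\mathbb Eg'')^2>J'V_2(g)$. Rescale it so that $\mathbb Eg''=2/c'$, and treat $h$ in the same way. By density, we obtain fixed members $g,h$ of $(\phi_r)$ such that, under $F$,

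$$\mathbb Eg''>\frac2c,\qquad V_2(g)<\frac4{c'^2J'},\qquad(\mathbb Eh')^2>\frac1c,\qquad V_1(h)<\frac1{c'I'}.\tag{S.7}$$

Eventually $g,h\in\mathcal D$ and $s\le b$. By (S.4), condition (3.1) holds with $a=s$ for large $n$.

Let $i,i'\in R\setminus G$ belong to one group and write $w=w_i=w_{i'}$. Then $\|w\|^2\ge ct_n$, $\sum_jw_j=0$ and $\max_j|w_j|\to0$. The function $\Gamma(x)=\mathbb Eg(x+\varepsilon_{ij}-\varepsilon_{Qj})$ does not depend on $j$. The linear term of its Taylor expansion therefore cancels in the sum over $j$, and

$$\sum_j\mathbb Eu_{ij}=\sum_j\{\Gamma(w_j)-\Gamma(0)\}=\tfrac12\|w\|^2\{\mathbb Eg''+o(1)\}.$$

Similarly, with $\Gamma_1(x)=\mathbb Eh(\varepsilon+x)$, conditioning on the rows in $Q$ gives

$$\sum_j\mathbb Ez_{ii'j}=\sum_j\mathbb E\{\Gamma_1(w_j-\varepsilon_{Qj})-\Gamma_1(-\varepsilon_{Qj})\}^2=\|w\|^2\{(\mathbb Eh')^2+o(1)\}.$$

By (S.7), both means exceed $t_n$ by a fixed factor. There are only $O(\ell^6)$ such pairs. Bernstein's inequality with $x=7b$ shows that w.h.p. all the sums are within $O(\sqrt{pb})=o(t_n)$ of their means. Now (S.3) yields (3.2). ∎

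## Proof of Theorem 4.3

Multiplying $\varepsilon$ by $a$ multiplies $c_s(F)$ by $a^2$. The first claim thus follows from Theorem 4.2.

If $c<c_s^*\sigma^2$, choose a law with variance $\sigma^2$ and $c_s(F)>c$. Add a small independent logistic variable and rescale to variance $\sigma^2$. By Lemma S.1(iii), the threshold still exceeds $c$. The logistic density satisfies the regularity condition with constant $\Phi$, and convolution preserves this property. Hence Theorem 4.1 applies.

Lemma S.1(ii) gives $\sigma^4\mathcal I_s\ge2s-7/4$, which is the upper bound on $c_s^*$.

For the lower bound, take $f(x)\propto(1+x^2)^{-(\nu+1)/2}$ with $\nu>\theta$. Then $\sigma^2=1/(\nu-2)$, and $\beta=0$ by symmetry. The variable $y=\varepsilon^2/(1+\varepsilon^2)$ has the Beta$(1/2,\nu/2)$ law, and

$$(f'/f)^2=(\nu+1)^2y(1-y),\qquad f''/f=(\nu+1)(1-y)\{(\nu+3)y-1\}.$$

Taking beta moments gives

$$\sigma^2I=1+\frac6{(\nu-2)(\nu+3)},\qquad\sigma^4J=\frac{2\nu(\nu+1)(\nu+2)(\nu^2+5\nu+10)}{(\nu-2)^2(\nu+3)(\nu+5)(\nu+7)}.\tag{S.8}$$

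For fixed $s$, it follows that $\sigma^4\mathcal I_s=2s-6/\nu+O(\nu^{-2})$. This is smaller than $2s$ for large $\nu$. ∎

## Proof of Theorem 4.4

Let $S$ be the small group, $v=m_2-m_1$ and $r_i=\xi_i-\xi_{\{1,\dots,n\}}$. Let $\widetilde\Delta_i$ be the statistic $\widehat\Delta_i$ computed from the residuals $r_i$, which are those of a model with one group.

We use the following facts from the supplement of VS (their Lemmas S.2 and S.3 and the proof of the latter). For any $\widehat\sigma^2,\widehat\kappa$ with the stated rates, each $\widetilde\Delta_i$ is $O_p(1)$, and

$$q(\alpha)/\sqrt{2\ell}\to1,\qquad\mathbb P\big(\max_i\widetilde\Delta_i\le q(\alpha)\pm p^{-1/4}\big)\to1-\alpha.$$

The actual residuals are $r_i+\{1(i\in S)-s/n\}v$. As $\max_i\|r_i\|=O_p(\sqrt p)$ and $n\ge p$, we have $\widehat\Delta_i-\widetilde\Delta_i=o_p(p^{-1/2})$ uniformly over $i\notin S$. Hence $\mathbb P(\max_{i\notin S}\widehat\Delta_i\le q(\alpha))\to1-\alpha$.

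For $i\in S$, we have $\langle v,r_i\rangle=O_p(\|v\|)$, so that $\widehat\Delta_i/\sqrt\ell\to c/(\kappa\sigma^2)$ in probability. Comparing this limit with $\sqrt2$ proves the first assertion.

By Lemma S.1(ii),

$$\sqrt2\kappa\sigma^2\ge\sqrt{8/J}\ge c_s(F).$$

Let $F$ be regular. The second inequality is strict for $s\ge2$. Since $\mathbb E[(\varepsilon^2-\sigma^2)\psi]=2$, the first is the Cauchy–Schwarz inequality. It is an equality only if $\psi=a(x^2-\sigma^2)$ for some $a>0$.

In that case, $u=e^{-\beta x/2}f$ is a positive solution of $u''=(ax^2+d)u$ for a constant $d$. At each end of the line, a solution behaves like $\exp(\pm\sqrt a\,x^2/2)$ up to a power of $|x|$. Integrability of $f$ excludes growth. So $u$ is a positive eigenfunction of the harmonic oscillator, hence its ground state, and $f$ is Gaussian. Conversely, the Gaussian law gives equality for $s=1$. ∎

## Proof of Proposition 6.1

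(i) After truncation, Bernstein's inequality with $x=3\ell$ shows that w.h.p. $\big|\|\xi_i-\xi_{i'}\|^2-2p\sigma_n^2\big|\le C_0t_n$ for all pairs, with $C_0$ not depending on $c$. Using only $\max_j|v_j|\le\|v\|$, it also gives $|\langle v,\xi_i\rangle|\le C\|v\|\tau\ell=o(\|v\|^2)$. If $c>3C_0$, linking the pairs with $\|\widehat Y_i-\widehat Y_{i'}\|^2\le2p\sigma_n^2+C_0t_n$ recovers the partition.

(ii) Choose $\nu>\theta$ and $\gamma>0$ with $\nu(1/4+\gamma/2)<\theta/4+\delta$. Let $f$ be the Student density with $\nu$ degrees of freedom, and put $H^2=2p^{1/2+\gamma}$. Starting from $\mathbb P_0$, add a uniform variable on $[H,2H]$ to one uniformly chosen entry of the data matrix. This creates a singleton group at squared distance at least $H^2(1-1/p)\ge p^{1/2+\gamma}$.

Let $f_H$ be the density of the altered entry. On $|x|\le4H$, we have $f_H\le1/H$ and $1/f\le CH^{\nu+1}$. Elsewhere, $f_H\le Cf$. Hence $\int f_H^2/f\le CH^\nu$.

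The likelihood ratio is the average of the $np$ independent variables $f_H(Y_{ij})/f(Y_{ij})$. Its variance under $\mathbb P_0$ is at most $CH^\nu/(np)\to0$. The two models are therefore asymptotically indistinguishable, which rules out (1.1). ∎
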